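# Well-posed Variational Inequalities for which no Method based on Evaluations produces Approximating Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational inequality is well-posed in the sense of Lignola and Morgan when all its approximating sequences converge to its unique solution. We study whether such sequences can be produced by evaluating the operator. Consider a closed convex set with nonempty interior in an infinite dimensional separable Hilbert space. For every deterministic or randomized method, we construct a strongly monotone hemicontinuous operator whose gap function is at least 1 at all the iterates. For continuous strongly monotone operators, on any closed convex subset of a separable Hilbert space, a method exists if and only if the barrier cone has nonempty interior. We apply these results to optimization problems with variational inequality constraints and to an exact penalty method.

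**Key words:** Approximating sequences, Well-posedness, Gap function, Monotone operators, Hemicontinuity, Lower bounds, Barrier cone

## 1. Introduction

Let $K$ be a nonempty closed convex set in a separable reflexive Banach space $E$. Given $A:E\to E^*$, we consider the problem

$$(VI)\qquad \text{find } u\in K \text{ such that } \langle Au,u-v\rangle\leqslant 0\quad\forall v\in K,$$

together with its gap function and its sets of approximate solutions:

$$g(u)=\sup_{v\in K}\langle Au,u-v\rangle,\qquad T(\varepsilon)=\{u\in K: g(u)\leqslant\varepsilon\}.$$

Lignola and Morgan [10] call a sequence $(u_n)$ in $K$ *approximating* if $g(u_n)\to0$. They call $(VI)$ *well-posed* if it has a unique solution, to which all approximating sequences converge strongly. They prove well-posedness for hemicontinuous operators which are strongly monotone, that is, which satisfy $\langle Au-Av,u-v\rangle\geqslant\alpha\|u-v\|^2$ with $\alpha>0$ (Propositions 2.9 and 2.9 bis of [10]). In finite dimension, monotonicity and uniqueness can replace strong monotonicity (Proposition 2.8 of [10]). They then pass to Optimization Problems with Variational Inequality Constraints (OPVIC).

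Their motivation is numerical: to solve a well-posed problem, it is enough to generate an approximating sequence. We ask whether their results can be completed by a method which generates one. For strongly monotone operators on a separable Hilbert space, the answers are the following (Corollary 2.8).

- If $K$ has nonempty interior, a method for all hemicontinuous operators exists exactly when $E$ is finite dimensional and $K$ contains no line.
- For arbitrary $K$, a method for all continuous operators exists exactly when the barrier cone of $K$ has nonempty interior.

The infinite dimensional obstruction is sharp in two respects. On the unit ball, it disappears if continuity along lines is required in norm instead of weakly (Proposition 2.7). On the same ball, infinitely many evaluations do not improve the bound on the gap which holds trivially at the centre (Corollary 2.5).

For Lipschitz monotone operators on bounded sets, methods which drive $g$ to zero are known (Diakonikolas [5]; Ji et al. [8]). Gariboldi et al. [7] observed that a sequence converging to the solution need not be approximating. The closest lower bounds concern the search for small subgradients of Lipschitz functions (Nemirovski and Yudin [13]; Zhang et al. [15]; Kornowski and Shamir [9]). There the function is nonsmooth, or is chosen after the number of steps. Here one strongly convex, everywhere Gateaux differentiable function defeats the method at every step.

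Our main construction combines two classical devices: the hiding of a point by successive subdivisions [13], and the dual perturbation which gives a separable space a Gateaux smooth norm (Deville et al. [4], Chapter II). Section 2 deals with variational inequalities and Section 3 with OPVIC.

We use the following facts (Ekeland and Temam [6]; Zeidler [14]). A monotone hemicontinuous operator on $E$ is locally bounded and norm-to-weak continuous, and Minty's Lemma applies to it. Its variational inequality has a solution if $K$ is bounded. If the operator is strongly monotone, there is a unique solution for every $K$, also when a real valued convex lower semicontinuous function on $K$ is added to the inequality.

## 2. Approximating Sequences for Variational Inequalities

DEFINITION 2.1. A *method* consists of a probability space $\Omega$ and measurable maps $\Phi_n:\Omega\times(E^*)^{n-1}\to E$. Its iterates for the operator $A$ are

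$$u_n=\Phi_n(\omega,Au_1,\dots,Au_{n-1}),\qquad n\geqslant1.$$

It is *deterministic* if $\Omega$ is a single point. It *succeeds* on $A$ if, with positive probability, $(u_n)$ has an approximating subsequence.

The maps $\Phi_n$ may depend on $K$ in any way, and the iterates may leave $K$. Since $g(u_n)$ is determined by $u_n$ and $Au_n$, an approximating subsequence can be selected during the computation whenever one exists.

DEFINITION 2.2. The set $K$ is *wide* if there are a bounded set $K_0\subset K$ and a continuous linear map $R$ from $E$ to an infinite dimensional Banach space $F$ such that $R(K_0)$ has nonempty interior.

Such a map is onto, so $F$ is separable and reflexive. If $\dim E=\infty$, every $K$ with nonempty interior is wide. The box $\{|u|\leqslant1\}$ in $L^2(0,1)$ is also wide. Indeed, let $Ru\in\ell^2$ be the sequence of coefficients of $u$ with respect to the Rademacher functions $r_j$. The image of the box is closed and convex, with support function $\|\sum p_jr_j\|_{L^1}$, so it contains a ball by Khinchin's inequality.

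For $t\in[0,1[$ and $k\geqslant0$, put $t_k=4^{-k}\lfloor4^kt\rfloor$. The next Lemma constructs functions whose derivative is large, and reveals only finitely many digits of $t$, outside one coset of a subspace.

LEMMA 2.3. *Let $F$ be an infinite dimensional separable reflexive Banach space and $0<\delta\leqslant1$. There exist a $\sigma$-compact linear subspace $Z$ of $F$, a vector $e\notin Z$ with $\|e\|\leqslant\delta$, and convex, Gateaux differentiable, $(1+\delta)$-Lipschitz functions $h_t$ on $F$, $t\in[0,1[$, such that:*

(i) *$h_t'(te)=0$, and $(t,y)\mapsto h_t'(y)$ is a Borel map;*

(ii) *if $y\notin te+Z$, then $\|h_t'(y)\|\geqslant1$;*

(iii) *if $y\notin te+Z$, there is $m$ such that $h_s=h_t$ near $y$ whenever $s_m=t_m$.*

*Proof.* Choose $(y_j)$ with dense linear span in $F$ and $\sum\|y_j\|^2<\infty$, and define

$$D:F^*\to F,\qquad Dp=\sum_j\langle p,y_j\rangle y_j.$$

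The operator $D$ is compact and symmetric, and $\langle p,Dp\rangle>0$ for $p\neq0$. Its range $Z$ is $\sigma$-compact, so $Z\neq F$ by Baire's Theorem. Take $e\notin Z$ with $\|e\|\leqslant\delta$.

*Step 1: nonsmooth functions.* Put

$$a_{t,k}(y)=(1+\delta2^{-k})\big(\|y-t_ke\|-4^{-k}\big),\qquad \varphi_t=\sup_{k\geqslant0}a_{t,k}.$$

Let $r=\|y-te\|$. From $0\leqslant t-t_k<4^{-k}$ we get

$$(1+\delta2^{-k})r-4^{1-k}\leqslant a_{t,k}(y)\leqslant(1+\delta2^{-k})r. \tag{1}$$

Thus $\varphi_t$ is convex and $(1+\delta)$-Lipschitz, $\varphi_t(te)=0$, and $\varphi_t(y)\geqslant\|y-te\|$. Every $p\in\partial\varphi_t(y)$ satisfies $\langle p,y-te\rangle\geqslant\varphi_t(y)$. Therefore

$$\|p\|\geqslant1\quad\text{if }p\in\partial\varphi_t(y)\text{ and }y\neq te. \tag{2}$$

Fix $\hat y\neq te$. By the first inequality in (1), $a_{t,j}(\hat y)>\|\hat y-te\|$ for some large $j$. Hence there are $m\geqslant j$ and an open neighbourhood $U$ of $\hat y$ such that

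$$(1+2^{-m})\big(\|y-te\|+4^{-m}\big)<a_{t,j}(y)\quad\forall y\in U. \tag{3}$$

Suppose $s_m=t_m$. Then $a_{s,k}=a_{t,k}$ for $k\leqslant m$. Since $|s-t|<4^{-m}$, (1) shows that for $k>m$ the value $a_{s,k}(y)$ is at most the left side of (3). Consequently

$$\varphi_s=\max_{k\leqslant m}a_{t,k}=\varphi_t\quad\text{on }U. \tag{4}$$

*Step 2: smoothing.* Let $\varphi_t^*$ be the conjugate of $\varphi_t$, and put

$$h_t(y)=\max_{p\in F^*}\Big\{\langle p,y\rangle-\varphi_t^*(p)-\tfrac12\langle p,Dp\rangle\Big\}.$$

The expression in braces is weakly upper semicontinuous and strictly concave on its domain, which lies in the ball of radius $1+\delta$. It therefore has a unique maximizer, and this is the only element of $\partial h_t(y)$. So $h_t$ is convex, $(1+\delta)$-Lipschitz and Gateaux differentiable, and $h_t'$ is norm-to-weak continuous. The optimality condition reads

$$p=h_t'(y)\iff p\in\partial\varphi_t(y-Dp). \tag{5}$$

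By Fenchel's inequality and (5),

$$h_t(y)=\min_{p\in F^*}\Big\{\varphi_t(y-Dp)+\tfrac12\langle p,Dp\rangle\Big\}, \tag{6}$$

the minimum being attained at $p=h_t'(y)$.

From (5), $h_t'(te)=0$. The minimum in (6) equals the infimum over a countable dense set, so $h_t(y)$ is Borel in $(t,y)$. Its directional derivatives are then Borel too, and (i) follows because $F^*$ is separable.

Let $y\notin te+Z$. Then $\hat y=y-Dh_t'(y)$ differs from $te$, so (2) and (5) give (ii). Take $m$ and $U$ as in Step 1, and let $s_m=t_m$. Since $D$ is compact, the map $y'\mapsto y'-Dh_t'(y')$ is norm continuous, and it sends a neighbourhood of $y$ into $U$. On this neighbourhood, (4) and (5) give $h_s'=h_t'$, and then (6) gives $h_s=h_t$. □

THEOREM 2.4. *Let $K$ be wide. Let $B:E\to E^*$ be strongly monotone, hemicontinuous and bounded on bounded sets (for instance, the identity of a Hilbert space). There exist operators $A_t$, $t\in[0,1[$, such that:*

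(i) *$A_t-B$ is the Gateaux derivative of a convex Lipschitz function on $E$. In particular, $A_t$ is strongly monotone and hemicontinuous, and its variational inequality is well-posed.*

(ii) *For every method and almost every $t$, with probability one, for each iterate $u_n$ there is $v_n\in K$ with*

$$\langle A_tu_n,u_n-v_n\rangle\geqslant1+\|u_n-v_n\|. \tag{7}$$

*In particular, $g(u_n)\geqslant1$ for all $n$. For a deterministic method, only countably many $t$ are excluded.*

*Proof.* Take $R$, $F$ and $K_0$ as in Definition 2.2. After multiplying $R$ by a constant, we may assume that $R(K_0)$ contains a closed ball of radius 2, with centre $y_0$. Apply Lemma 2.3 and, for $\lambda>0$, define

$$A_tu=Bu+\lambda R^*h_t'(Ru-y_0).$$

This gives (i), well-posedness being Proposition 2.9 bis of [10].

*Step 1: the iterates miss the coset.* This step holds for any choice of $B$, $\lambda$, $R$ and $y_0$. Fix $\omega$, and denote by $u_n(t)$ the iterates for $A_t$. Call $t$ *exceptional* if

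$$Ru_n(t)-y_0\in te+Z \tag{8}$$

for some $n$.

For an exceptional $t$, let $n$ be the first index satisfying (8). Apply Lemma 2.3 (iii) at the finitely many earlier iterates. We obtain $m$ such that $s_m=t_m$ implies $A_su_i(t)=A_tu_i(t)$ for all $i<n$. By induction on $i$, it also implies $u_i(s)=u_i(t)$ for all $i\leqslant n$.

Associate with $t$ the triple $(n,m,t_m)$. If two exceptional numbers $s$ and $t$ have the same triple, then $u_n(s)=u_n(t)$, and (8) gives $(s-t)e\in Z$. Since $e\notin Z$, we have $s=t$. There are countably many triples, hence countably many exceptional numbers.

The set of pairs $(t,\omega)$ for which (8) holds for some $n$ is measurable. By Fubini's Theorem, for almost every $t$, with probability one (8) holds for no $n$.

*Step 2: the gap outside the coset.* Let $u\in E$ and $y=Ru-y_0\notin te+Z$, and put $p=h_t'(y)$. Choose a unit vector $w\in F$ with $\langle p,w\rangle=\|p\|$. Since $\|te-w\|\leqslant2$, there is $v\in K_0$ with $Rv-y_0=te-w$. Monotonicity and $h_t'(te)=0$ give

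$$\langle R^*p,u-v\rangle=\langle p,y-te\rangle+\|p\|\geqslant\|p\|\geqslant1.$$

Let $\alpha$ be the modulus of $B$, let $M=\sup_{K_0}\|B\cdot\|$, and take $\lambda=1+(M+1)^2/(4\alpha)$. Then

$$\langle A_tu,u-v\rangle\geqslant\lambda+\alpha\|u-v\|^2-M\|u-v\|\geqslant1+\|u-v\|.$$

Together with Step 1, this proves (ii). □

Inequality (7) also excludes other kinds of approximating sequences. It is incompatible with the condition $\langle Au_n,u_n-v\rangle\leqslant\varepsilon_n\|u_n-v\|$ for all $v\in K$, with $\varepsilon_n\to0$, of Lucchetti and Patrone [11]. It also bounds from below the regularized gap

$$\sup_{v\in K}\Big\{\langle Au,u-v\rangle-\frac\beta2\|u-v\|^2\Big\},\qquad\beta>0,$$

which underlies the notion of Del Prete et al. [3]. Indeed, if $u_n\in K$ and $\tau=\min(1,1/\beta)$, the point $v=u_n+\tau(v_n-u_n)/(1+\|u_n-v_n\|)$ gives a value at least $\tau/2$.

On the unit ball, every operator bounded by 1 satisfies $g(0)\leqslant1$. No method can guarantee a smaller number:

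COROLLARY 2.5. *Let $K$ be the closed unit ball of an infinite dimensional separable Hilbert space, and let $\theta<1$. For every method there is a strongly monotone hemicontinuous gradient operator $A$, with $\|Au\|\leqslant1$ on $K$, such that with probability one $g(u_n)\geqslant\theta$ for every iterate $u_n\in K$.*

*Proof.* Apply Lemma 2.3 with $F=E$ and put $A_tu=(\delta u+h_t'(u))/(1+2\delta)$. By Step 1 of the preceding proof, for some $t$, with probability one no iterate lies in $te+Z$. For $u\in K$ outside $te+Z$ and $p=h_t'(u)$, we have

$$\langle\delta u+p,u\rangle\geqslant\langle p,te\rangle\geqslant-2\delta,\qquad\|\delta u+p\|\geqslant1-\delta.$$

Hence $g(u)=\langle A_tu,u\rangle+\|A_tu\|\geqslant(1-3\delta)/(1+2\delta)$, which exceeds $\theta$ for small $\delta$. □

The solution $z$ of these problems is nevertheless easy to approach. In a Hilbert space, normalize $\alpha=1$, let $\|Au\|\leqslant L$ on $K$, and let $P_K$ be the projection on $K$. The classical iteration $u_{n+1}=P_K(u_n-Au_n/(n+1))$, started in $K$, satisfies $\|u_1-z\|\leqslant L$ and

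$$\|u_{n+1}-z\|^2\leqslant\frac{n-1}{n+1}\|u_n-z\|^2+\frac{L^2}{(n+1)^2}.$$

By induction, $\|u_n-z\|\leqslant L/\sqrt n$. So producing an approximating sequence is strictly harder than converging to the solution.

We now turn to a second obstruction, which affects smooth operators too. Let

$$\Gamma=\Big\{p\in E^*:\inf_{v\in K}\langle p,v\rangle>-\infty\Big\}$$

be the opposite of the barrier cone of $K$. Then $g(u)<\infty$ if and only if $Au\in\Gamma$. The condition $\operatorname{int}\Gamma\neq\emptyset$ was studied by Adly et al. [1]. It holds if $K$ is bounded and fails for the positive cone of $L^2(0,1)$. In finite dimension, the closure of $\Gamma$ is the dual of the recession cone of $K$, so the condition means that $K$ contains no line.

THEOREM 2.6. *Let $E$ be a separable Hilbert space and $\operatorname{int}\Gamma=\emptyset$. For every method there is a $C^\infty$ function $H$ on $E$, with $\frac12I\leqslant H''\leqslant\frac32I$, such that for $A=H'$, with probability one, $g(u_n)=+\infty$ for all $n$.*

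*Proof.* A Borel set is *Haar null* if some Borel probability measure vanishes on all its translates. In a separable Hilbert space, closed convex sets with empty interior are Haar null (Matoušková [12]), and so are countable unions of Haar null sets (Christensen [2]). The cone $\Gamma$ is the union of the closed convex sets $\{p:\inf_{v\in K}\langle p,v\rangle\geqslant-m\}$, $m\in\mathbb N$. Hence some probability measure $\mu$ vanishes on all its translates. After restriction and normalization, $\mu$ is carried by a closed ball $\Xi$ centred at 0.

Enumerate as $(U_j)_{j\geqslant1}$ the open balls with rational radii and with centres in a countable dense set. Let $V_j$ be the closed ball concentric with $U_j$, of twice the radius. Let $\chi_j$ be a $C^\infty$ function with bounded derivatives of each order, equal to 1 on $U_j$ and to 0 outside $V_j$. For $\xi=(\xi_j)\in\Xi^{\mathbb N}$ put

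$$H_\xi(u)=\tfrac12\|u\|^2+\sum_j\delta_j\chi_j(u)\langle\xi_j,u\rangle.$$

We choose $\delta_j>0$ so that, for all $\xi_j\in\Xi$, the $j$-th term and its derivatives of order at most $j+1$ are bounded by $2^{-j-1}$. Then $H_\xi$ is $C^\infty$ and $\frac12I\leqslant H_\xi''\leqslant\frac32I$. We give $\xi$ the law $\mu^{\mathbb N}$.

Fix $\omega$. Let $N_{n,j}$ be the measurable set of those $\xi$ for which the iterates for $H_\xi'$ satisfy

$$u_1,\dots,u_{n-1}\notin V_j,\qquad u_n\in U_j,\qquad H_\xi'(u_n)\in\Gamma.$$

If some iterate has finite gap, the first such iterate differs from all the earlier ones. In that case $\xi$ belongs to some $N_{n,j}$.

Fix all coordinates of $\xi$ except $\xi_j$. Let $\xi^0$ be obtained by setting $\xi_j=0$, and let $u_i^0$ be the iterates for $H_{\xi^0}'$. The functions $H_\xi$ and $H_{\xi^0}$ coincide outside $V_j$. So, if $\xi\in N_{n,j}$, induction gives $u_i=u_i^0$ for $i\leqslant n$, and

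$$H_{\xi^0}'(u_n^0)+\delta_j\xi_j\in\Gamma.$$

Since $\Gamma$ is a cone, this places $\xi_j$ in a fixed translate of $\Gamma$. By Fubini's Theorem, each $N_{n,j}$ is a null set. A second application of that Theorem, in $(\xi,\omega)$, shows that almost every $\xi$ has the required property. □

Conversely, outside these two situations the simplest method often succeeds.

PROPOSITION 2.7. *Let $\operatorname{int}\Gamma\neq\emptyset$, let $A$ be monotone and hemicontinuous on $E$, and let $(VI)$ have a unique solution. Assume one of the following:*

(a) *$A$ is norm continuous;*

(b) *the bounded subsets of $K$ are relatively compact;*

(c) *$K$ has nonempty interior and $A$ is norm continuous on every line.*

*Then $T(\varepsilon)$ has nonempty interior relative to $K$ for every $\varepsilon>0$. Consequently, the method which runs through a dense sequence of $K$, repeating each term infinitely often, succeeds on $A$.*

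*Proof.* Let $z$ be the solution and let $q\in\operatorname{int}\Gamma$. The concave upper semicontinuous function $p\mapsto\inf_{v\in K}\langle p,v\rangle$ is continuous at $q$, hence bounded from below on a ball around $q$. So there are $c,C>0$ with

$$\langle q,v\rangle\geqslant c\|v\|-C\quad\forall v\in K. \tag{9}$$

In particular, $K_1=\{v\in K:\langle q,v-z\rangle\leqslant1\}$ is bounded.

A solution of a variational inequality on $K_1$ at which the added constraint is inactive is also a solution on $K$. The solution set for $A$ on $K_1$ is convex and contains $z$, so it reduces to $z$. For $\eta>0$, let $w_\eta$ be a solution for $A-\eta q$ on $K_1$. By Minty's Lemma, $w_\eta$ converges weakly to $z$ as $\eta\to0$. Thus, for small $\eta$, the point $w=w_\eta$ is a solution for $A-\eta q$ on $K$. By (9),

$$\langle Aw,w-v\rangle\leqslant\eta\langle q,w-v\rangle\leqslant\eta\,(C'-c\|w-v\|)\quad\forall v\in K, \tag{10}$$

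with $C'$ independent of $\eta$.

Fix such an $\eta$ with $\eta(C'+c)\leqslant\varepsilon/2$. Suppose that $u\in K$ satisfies

$$\langle Au,u-w\rangle\leqslant\varepsilon/2, \tag{11}$$

$$\langle Au-Aw,w-v\rangle\leqslant\eta c\,(1+\|w-v\|)\quad\forall v\in K. \tag{12}$$

Adding (10), (11) and (12), we get $u\in T(\varepsilon)$.

By local boundedness, (11) holds for all $u$ near $w$. In case (a), so does (12). In case (b), the vectors $(v-w)/(1+\|v-w\|)$, $v\in K$, lie in a bounded subset of $K-w$, hence in a compact set. Weakly convergent sequences in $E^*$ converge uniformly on compact sets, so (12) again holds near $w$.

In case (c), consider for $m\geqslant1$ the sets

$$\{v\in K:\|A(w+s(v-w))-Aw\|\leqslant\eta c\quad\forall s\in[0,1/m]\}.$$

They cover $K$, and they are closed because $A$ is norm-to-weak continuous. By Baire's Theorem, one of them contains an open ball $U$. For small $s>0$, every point of the ball $w+s(U-w)\subset K$ satisfies (11) and (12). □

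COROLLARY 2.8. *Let $E$ be a separable Hilbert space.*

(i) *Some method succeeds on all continuous strongly monotone operators on $E$ if and only if $\operatorname{int}\Gamma\neq\emptyset$.*

(ii) *If $\operatorname{int}K\neq\emptyset$, the same equivalence holds for the strongly monotone operators which are norm continuous on lines.*

(iii) *If $\operatorname{int}K\neq\emptyset$, some method succeeds on all hemicontinuous strongly monotone operators on $E$ if and only if $E$ is finite dimensional and $K$ contains no line.*

*Proof.* Sufficiency follows from cases (a), (c) and (b) of Proposition 2.7, respectively. Necessity follows from Theorem 2.6 and, for the dimension in (iii), from Theorem 2.4. □

For hemicontinuous operators we do not obtain a complete classification of the sets with empty interior. Wide sets admit no method and compact sets admit one. The next example shows that compactness is not necessary, even for bounded sets.

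EXAMPLE 2.9. In $\ell^2$, with canonical basis $(e_i)$, let $K=\{u\geqslant0:\sigma(u)\leqslant1\}$, where $\sigma(u)$ is the sum of the coordinates of $u$. Let $A$ be strongly monotone and hemicontinuous on $\ell^2$. We show that every $T(\varepsilon)$, $\varepsilon>0$, contains a finitely supported point with rational coordinates. So running through these points is a successful method.

Put $\eta=\varepsilon/3$. For $\|p\|<\eta$, let $u(p)\in K$ be the unique solution of

$$\langle Au-p,u-v\rangle+\eta\sigma(u)-\eta\sigma(v)\leqslant0\quad\forall v\in K.$$

The map $p\mapsto u(p)$ is Lipschitz, and $u(p)\in T(\varepsilon)$ because $\operatorname{diam}K\leqslant2$. If the $i$-th coordinate of $u(p)$ is positive, let $v$ be obtained by deleting it. This gives $\langle Au(p)-p,e_i\rangle\leqslant-\eta$, which can hold for only finitely many $i$.

Thus $u(p)$ lies in one of the countably many simplices spanned by finite subsets of $\{0,e_1,e_2,\dots\}$. By Baire's Theorem, one of these simplices has a preimage with nonempty interior. Choose such a simplex $\Delta$ of least dimension. The preimages of its proper faces are closed and nowhere dense, so some open ball $O$ is mapped into the relative interior of $\Delta$.

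Let $\pi$ be the orthogonal projection on the subspace parallel to $\Delta$. Since $\sigma$ is affine on $\Delta$, the vector $\pi(Au(p)-p)$ is constant for $p\in O$. Fix $p_0\in O$ and $w=u(p_0)$. For $u\in\Delta$ near $w$, the point $p=p_0+\pi(Au-Aw)$ lies in $O$, because $\pi A$ is continuous. Hence $\pi Au(p)=\pi Au$, and strong monotonicity gives $u=u(p)$. So $T(\varepsilon)$ contains a neighbourhood of $w$ in $\Delta$, and therefore a rational point.

## 3. Approximating Sequences for OPVIC

Let $X$ be a nonempty topological space, let $f:X\times E\to\mathbb R$ be bounded from below, and let $A:X\times E\to E^*$. We assume that the variational inequality for $A(x,\cdot)$ has a unique solution $u_x$, and we write $T(x,\varepsilon)$ for its sets of approximate solutions. The problem OPVIC is to minimize $f(x,u_x)$ over $X$. We recall the notions of [10].

DEFINITION 3.1. A sequence $((x_n,u_n))$ is *approximating* for OPVIC if $u_n\in T(x_n,\varepsilon_n)$ with $\varepsilon_n\to0$, and

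$$\liminf_{n\to\infty}f(x_n,u_n)\leqslant\inf_{x\in X}f(x,u_x).$$

OPVIC is *generalized well-posed* if it has a solution and every approximating sequence has a subsequence converging to a solution. The family of variational inequalities is *parametrically strongly well-posed* if $x_n\to x$, $u_n\in T(x_n,\varepsilon_n)$ and $\varepsilon_n\to0$ imply $u_n\to u_x$.

A method for OPVIC is defined as in Definition 2.1. It knows $X$, $K$ and $f$, chooses pairs $(x_n,u_n)$, and observes $A(x_n,u_n)$.

THEOREM 3.2. *Let $E$ be a separable Hilbert space, $X$ be sequentially compact and $f$ be lower semicontinuous. Assume that $K$ is wide or that $\operatorname{int}\Gamma=\emptyset$. For every method there is a strongly monotone hemicontinuous operator, independent of $x$, for which OPVIC is generalized well-posed but, with probability one, no subsequence of the iterates is approximating.*

*Proof.* On operators independent of $x$, the points $u_n$ are the iterates of a method in the sense of Definition 2.1. Theorem 2.4 or Theorem 2.6 gives an operator for which, with probability one, $g(u_n)\geqslant1$ for all $n$. Generalized well-posedness follows from Corollary 3.8 of [10], which covers every strongly monotone hemicontinuous operator independent of $x$. □

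For a continuous objective, the upper level adds no further obstruction.

THEOREM 3.3. *Let $X$ be a separable metric space, $f$ be continuous and $\operatorname{int}\Gamma\neq\emptyset$. There is a deterministic method which produces an approximating sequence for OPVIC whenever the family is parametrically strongly well-posed and each $A(x,\cdot)$ satisfies the assumptions of Proposition 2.7.*

*Proof.* Let $(x_n)$ list a countable dense set $X_0\subset X$, each point occurring infinitely often. At stage $n$, run through a dense sequence of $K$ until a point $u_n\in T(x_n,1/n)$ is found. By Proposition 2.7, each stage ends after finitely many evaluations.

Fix $x\in X_0$. Along the stages with $x_n=x$ we have $u_n\to u_x$, so $\liminf f(x_n,u_n)\leqslant f(x,u_x)$. Parametric well-posedness makes $x\mapsto u_x$ continuous. Hence the infimum of $f(x,u_x)$ over $X_0$ equals its infimum over $X$. □

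EXAMPLE 3.4. In Example 3.9 of [10], approximating sequences are obtained from solutions of the penalized problems

$$(P_\beta)\qquad\text{minimize } f(x,u)+\beta g(u)\quad\text{over }X\times E,$$

written here for an operator independent of $x$. We show that these problems can be exact and still impossible to solve approximately by evaluations.

Let $K$ be the closed ball of radius 2 centred at 0 in $\ell^2$. Let $X$ be sequentially compact, and let $f$ be lower semicontinuous and $L$-Lipschitz in $u$. Take the operators $A_tu=u+\lambda h_t'(u)$ of Theorem 2.4.

The zero $z$ of $A_t$ satisfies $\langle z,z-te\rangle=-\lambda\langle h_t'(z),z-te\rangle\leqslant0$, so $\|z\|\leqslant1$. Thus $z$ solves $(VI)$, and $K$ contains the unit ball centred at $z$. It follows that

$$g(u)\geqslant\langle A_tu,u-z\rangle+\|A_tu\|\geqslant\|u-z\|\quad\forall u\in E.$$

Consequently,

$$f(x,u)+\beta g(u)\geqslant\min_{x'\in X}f(x',z)+(\beta-L)\,g(u).$$

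For $\beta>L$, the solutions of $(P_\beta)$ are therefore exactly those of OPVIC. On the other hand, by Theorem 2.4, for every method and almost every $t$, with probability one the objective of $(P_\beta)$ exceeds its minimum by at least $\beta-L$ at every iterate.
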